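# Edit balls have holes: the geometry and the cost of denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balls for the edit distance have been proposed as languages whose shape survives systematic noise. We ask whether a ball can have holes. Over every alphabet with at least two letters it can, and in great variety: the difference of two balls can be an isometric copy of any finite subset of $\mathbb Z^n$. The construction is efficient. It follows that deciding whether one ball contains another is coNP-complete, although the input has only two words, and that the amount of denoising a word survives is NP-hard to approximate within $N^{1-\varepsilon}$ on words of length $N$. Under the Strong Exponential Time Hypothesis, the optimal time exponent for denoising at any fixed level $r\ge 20$ is exactly $r$. For very large $r$, the problem becomes polynomial again.

**Keywords:** Edit distance, balls of words, systematic noise, pretopology, complexity.

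## 1 Introduction

In the model of Tantini, de la Higuera and Janodet [1], a learner receives every word within $k$ edits of the target language. It denoises by keeping the words whose whole $k$-neighbourhood has appeared. Balls are the main targets there, since noise turns a ball into a larger ball. Denoising, however, need not return the original one: it is observed in [1] that $B_1(bbbaaa)\subseteq B_5(aabb)$, although $bbbaaa\notin B_4(aabb)$. Thus no single edit takes $bbbaaa$ further from $aabb$.

How far does this go? Can every edit bring a word strictly closer to the centre, so that the ball has a hole? And can one tell efficiently whether a ball lies inside another? For the Hamming distance, the complement of a ball is connected, and inclusion depends only on the length, the radii and the distance between the centres.

Several lines of work are related. Edit balls have been studied for their learnability [2] and their size [3], and the underlying graph for its symmetries [4]. Points from which one cannot move away from the origin are known in group theory as dead ends [5]. Median and centre strings are NP-hard to compute [6, 7], but only when the number of words is unbounded. Inclusion of a regular language in the $k$-neighbourhood of another is PSPACE-complete [8], but there the input consists of automata. For two words, the known lower bounds on computing the distance are conditional and quadratic [9, 10]. Lastly, certifying a classifier against edits amounts to proving that a ball lies in a decision region [11]. To the best of our knowledge, neither the existence of holes nor the complexity of inclusion between two balls has been settled.

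Section 3 states that the difference of two balls can be prescribed exactly, and Section 4 proves it. One idea is borrowed from the alignment gadgets of [10]: long runs of zeros let a word choose among several blocks of another word. The new difficulty is that the first word, padding included, is edited by an adversary. Section 5 derives the cost of denoising. It also treats a problem left open in [1], that of simulating over-noising efficiently.

## 2 Preliminaries

The alphabet $\Sigma=\{0,1,\dots,q-1\}$ is fixed, with $q\ge2$. We write $|w|_a$ for the number of letters $a$ in $w$, $\mathrm{wt}(w)=|w|-|w|_0$ for its weight, and $\tilde w$ for its mirror image. A *run* is a maximal factor consisting of one repeated letter.

The edit distance $d$ counts insertions, deletions and substitutions. It is the least cost of an alignment, where each column other than a match is one operation. Performing any $i$ of the $k$ operations of an alignment gives a word within $i$ of the first word and within $k-i$ of the second.

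**Definition 1 (Balls, noise and denoising [1]).** *Let $B_r(u)=\{w: d(u,w)\le r\}$. For a language $L$, let $E_k(L)=\{w: d(w,L)\le k\}$ and $I_k(L)=\{w: B_k(w)\subseteq L\}$.*

We have $E_k(B_r(u))=B_{r+k}(u)$ by [1, Lemma 1].

**Definition 2 (Score).** *The score of $y$ against $f$ is $\sigma(y,f)=\mathrm{wt}(f)-d(y,f)$.*

Equivalently, $\sigma(y,f)$ is the best total of an alignment that earns $1$ for each matched nonzero letter, loses $1$ for each deleted letter of $y$, and loses $1$ for each unmatched $0$ of $f$.

**Lemma 1.** *The score $\sigma(y_1\cdots y_k,f)$ is the maximum of $\sum_i\sigma(y_i,f_i)$ over the factorisations $f=f_1\cdots f_k$. Moreover,*

$$\sigma(0^a,f)=\min(0,\ a-|f|_0,\ |f|-a),\tag{1}$$

$$\sigma(1^\ell,f)=\min(2|f|_1-\ell,\ |f|_1-|f|_0,\ \ell-|f|_0)\quad\text{if } f\in\{0,1\}^*,\tag{2}$$

$$\sigma(y,f)\le|y|-|f|_0,\qquad \sigma(1^\ell,f)\le|f|_1-|f|_0.\tag{3}$$

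*Proof.* The first claim follows by cutting and concatenating alignments. Equations (1) and (2) restate the formula $d(b^\ell,f)=\max(\ell,|f|)-\min(\ell,|f|_b)$ for a letter $b$ (see [4]). For (3), use $d(y,f)\ge|f|-|y|$ and $d(1^\ell,f)\ge|f|-|f|_1$. ∎

## 3 Holes in balls

**Definition 3 (Hole).** *Call two words adjacent if they are at distance $1$. A hole of a language is a finite connected component of its complement.*

A *box* is a product of nonempty intervals of integers. Our main result is the following.

**Theorem 1.** *Let $m,n,R\ge1$ and let $D_1,\dots,D_m\subseteq[-R,R]^n$ be boxes. There are a word $v$, a radius $s\ge R$, and words $u_x$ indexed by the $x\in\mathbb Z^n$ with $\|x\|_1\le R$, such that $d(u_x,u_{x'})=\|x-x'\|_1$ and*

$$B_R(u_0)\setminus B_s(v)=\{u_x:\ \|x\|_1\le R,\ x\notin D_1\cup\dots\cup D_m\}.$$

*These words have length $O(mnR\log 2R)$, and $u_0,v,s$ are computable in time quasi-linear in this bound.*

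**Corollary 1.** *For every finite nonempty $S\subset\mathbb Z^n$ and every $k\ge1$, there are a ball $B$ and an isometric copy $S'\subseteq\Sigma^*$ of $(S,\|\cdot\|_1)$ such that $E_k(S')\setminus B=S'$.*

*Proof.* Take $R=k+\max_{x\in S}\|x\|_1$, and one box for each point of $[-R,R]^n\setminus S$. ∎

In particular, every finite connected piece of a grid is a hole of some ball.

*Example 1.* Take $n=1$, $R=k$ and the boxes $[-k,-1]$ and $[1,k]$. Then
$$B_k(u_0)\setminus B_s(v)=\{u_0\},$$
with words of length $N=O(k\log 2k)$. A $k$-noisy text of $B_{s-k}(v)$ therefore contains every word of $B_k(u_0)$ except $u_0$ itself. The isolation radius $\Omega(N/\log N)$ is optimal up to the logarithm. Indeed, if $u\notin B_s(v)$ and $|u|,|v|\le N$, then $s<N$, so $u0^{2N}\notin B_s(v)$.

*Example 2.* Take $R=2n+1$ and the $3n$ boxes given by $x_i<0$, by $x_i=1$ and by $x_i>2$. The remaining points form $\{0,2\}^n$. A ball whose centre has length $O(n^3\log n)$ can thus have $2^n$ holes.

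## 4 Construction

We may assume that $n$ is odd and at least $3$: add one or two coordinates, each forced to be $0$ by two more boxes. Put

$$p=n+1,\qquad g=24R,\qquad G=20g,\qquad Q=21pg.$$

For an integer $M>Q$ fixed below, let

$$K_x=1^g0^{G+x_1}1^g\cdots0^{G+x_n}1^g,\qquad u_x=0^MK_x0^M.$$

The word $K_x$ has $p$ runs of ones, and $|K_x|+R\le Q$. We will take $s=\mathrm{wt}(v)-p-1$, so that

$$w\in B_s(v)\iff\sigma(w,v)\ge p+1.\tag{4}$$

The two outer runs let $K_x$ slide along $v$. Each part of $v$ is designed to award at least $p+1$ to words with one kind of defect.

**Zones.** These will face the runs of ones. Each zone has a *value*:

| zone | value |
|---|---|
| $Z_h=1^{8R}0^{16R-h}1^{8R}$, for $-2R\le h\le3$ | $h$ |
| $V=1^{13R}0^{22R}1^{13R}$ | $2R$ |
| $U=1^{12R+1}0^{24R}1^{12R}$, and its mirror image | $2$ |

A zone has length at most $49R$, at most $g$ zeros, and a value in $[-2R,3R]$. We call its two runs of ones its *halves*. By (2), for $|e|\le R$,

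$$\sigma(1^{g+e},Z_h)=h,\qquad \sigma(1^{g+e},V)=2R+e,\qquad \sigma(1^{g+e},1^{13R})=2R-e.\tag{5}$$

**Connectors.** These will face the inner runs of zeros. For $-3g\le\alpha\le\beta\le R$, let

$$C(\alpha,\beta)=0^{2g}(1000)^{\beta-\alpha}0^{18g+\alpha-3(\beta-\alpha)}.$$

This word begins and ends with $0^{2g}$, contains $G+\alpha$ zeros and has length $G+\beta$. By (1),

$$\sigma(0^{G+e},C(\alpha,\beta))=0\iff\alpha\le e\le\beta.\tag{6}$$

The connector $C^*=C(-3g,R)$ is called *loose*. If $z,z'$ are factors of zones and $|e|\le R$, then (1) gives

$$\sigma(0^{G+e},zC^*z')=0.\tag{7}$$

**Blocks.** A block consists of $p$ zones separated by $p-1$ connectors. Its value is the sum of the values of its zones. Writing $D_j=\prod_i[\alpha_{ji},\beta_{ji}]$, we use the following blocks, together with $\tilde X$:

| block | zones | $i$-th connector | value |
|---|---|---|---|
| $Y_j$, for $j\le m$ | $Z_2,Z_1,\dots,Z_1$ | $C(\alpha_{ji},\beta_{ji})$ | $p+1$ |
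| $Y_{m+1}$ | $V,Z_{2-2R},\dots,V,Z_{2-2R}$ | $C^*$ | $p$ |
| $Y_{m+2}$ | $Z_{2-2R},V,\dots,Z_{2-2R},V$ | $C^*$ | $p$ |
| $X$ | $U,Z_3,Z_1,\dots,Z_1,U$ | $C^*$ | $p+4$ |

**The centre.** Let

$$Y=0^QX0^QY_10^Q\cdots0^QY_{m+2}0^Q,\qquad H=|Y|,\qquad Y'=0^{H-Q-|X|}\tilde X0^Q.$$

Then $|Y'|=H\ge2Q$, and $Y'$ begins with $0^Q$. Let $\omega=23\cdots(q-1)$, which is empty if $q=2$, and put

$$t=2\lceil\log_2R\rceil+5,\qquad P=2qtH,\qquad W=\omega1\omega,\qquad F=(W0)^PW.$$

In $YFY'$, let $\Lambda$ be the number of zeros to the right of $X$. It is also the number of zeros to the left of $\tilde X$. Set $M=\Lambda+12R-1$, let $T$ be the prefix of length $M-Q-2$ of $1\omega1\omega\cdots$, and define

$$v=T\,Y\,F\,Y'\,T.$$

The following facts are immediate.

* **(P1)** $P\le M\le P+2H$, and $|v|_0=\Lambda+Q+|X|_0\ge M+Q$.
* **(P2)** The prefix of $v$ before $X$ and the suffix after $\tilde X$ each have length $M-2$ and contain $Q$ zeros.
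* **(P3)** If $v$ is cut anywhere between $X$ and $\tilde X$, each side has at most $\Lambda\le M-R$ zeros and length at least $M+R$. Hence $0^{M+e}$ scores $0$ against it whenever $|e|\le R$.

We first describe the words close to $u_x$. A *burst* is a maximal nonempty factor without zeros. It is *mixed* if it contains both a $1$ and another letter. Let $\mu(y)$ be the number of bursts of $y$, plus one if some burst is mixed. A word is *clean* if it belongs to $0^+(1^+0^+)^p$.

**Lemma 2.** *Let $d(u_x,w)=\delta\le2R$. If $w$ is not clean, then $\mu(w)\ge p+1$. If $w$ is clean, the lengths of corresponding runs of $u_x$ and $w$ differ by at most $\delta$, and the absolute differences over the runs of zeros add up to at most $\delta$.*

*Proof.* Fix an optimal alignment and call its matched letters *survivors*. Each run of $u_x$ is longer than $2R$, so it has a survivor. Surviving ones from different runs are separated by a surviving zero. Hence at least $p$ bursts of $w$ contain a $1$. If $\mu(w)\le p$, there is no other burst and none is mixed. The two outer runs also have survivors, so $w$ is clean.

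If $w$ is clean, both words have $2p+1$ runs, so the survivors of the $i$-th run of $u_x$ lie in the $i$-th run of $w$. A difference in length between these runs forces that many unmatched letters. Finally, a column of the alignment contains at most one unmatched $0$ and at most one unmatched $1$. ∎

The factor $F$ rewards every burst. The next lemma is proved in the appendix.

**Lemma 3.** *If $P+\mathrm{wt}(y)\le|y|\le2P-3\,\mathrm{wt}(y)-2$, then $\sigma(y,F)\ge\mu(y)$.*

**Lemma 4.** *If $w\in B_R(u_0)$ is not clean, then $\sigma(w,v)\ge p+1$.*

*Proof.* We have $2P\le|w|\le2P+5H$ and $\mathrm{wt}(w)\le Q$. Since $tH\le M-R$, the first $tH$ letters of $w$ contain no surviving $1$, so their weight is at most $R$.

Let $\rho_i$ be the weight of the first $iH$ letters. Some $i\in[4,t]$ satisfies $\rho_i\le\frac32\rho_{i-1}$, since otherwise $\rho_4\ge1$ and $\rho_t\ge(3/2)^{t-4}>R$. The same argument applies at the right end. We obtain $w=y_1J_1\,y\,J_2y_2$ where, for $i=1,2$,

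$$|J_i|=H,\qquad 4H\le|y_i|+|J_i|\le tH,\qquad \mathrm{wt}(J_i)\le\tfrac12\mathrm{wt}(y_i).$$

Align these five factors with $T,Y,F,Y',T$.

The word $T$ contains $tH$ disjoint copies of $1\omega$. Using one copy for each letter of $y_i$ gives $\sigma(y_i,T)\ge\mathrm{wt}(y_i)$. Aligned letter by letter, $J_i$ scores at least $-\mathrm{wt}(J_i)$. Finally,
$$P+Q\le2P-2tH\le|y|\le2P-3H\le2P-3Q-2,$$
so Lemma 3 applies to $y$. Altogether,

$$\sigma(w,v)\ge\mu(y)+\tfrac12\big(\mathrm{wt}(y_1)+\mathrm{wt}(y_2)\big).$$

As $y$ contains all surviving ones, $\mu(y)\ge p$. Scores are integers, so we are done if $y_1y_2$ has a nonzero letter. Otherwise $J_1$ and $J_2$ have weight zero too, and $\mu(y)=\mu(w)\ge p+1$ by Lemma 2. ∎

**Lemma 5.** *If $w\in B_R(u_0)$ is clean and $\sigma(w,v)\le p$, then $w=u_x$ for some $x\notin\bigcup_jD_j$ with $\|x\|_1\le R$.*

*Proof.* By Lemma 2, each run length of $w$ is within $R$ of its length in $u_0$.

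*The runs of ones.* Suppose that the $i$-th run of ones does not have length $g$. Among $Y_{m+1}$ and $Y_{m+2}$, choose the block whose $i$-th zone is $V$. Align each run of ones with its zone, using only a half of $V$ when the run is shorter than $g$. By (5), each run scores at least the value of its zone, and the $i$-th scores more. The runs of zeros score $0$ by (7) and (P3). The total exceeds $p$, a contradiction.

*The outer runs.* All runs of ones now have length $g$. Let the outer runs be $0^{M+e}$ and $0^{M+e'}$. We use the block $X$. The $p-2$ inner runs of ones score $p$ in total on the inner zones. By (7), the inner runs of zeros score $0$ under all the choices below.

The prefix $0^{M+e}1^g$ has two options in the first zone.

* Align $1^g$ with the second half. Both runs score $0$.
* Align $1^g$ with the first half. By (P2), the two runs score $2+\min(0,-2-e)$, which is positive if $e<0$.

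The suffix $1^g0^{M+e'}$ has two options in the last zone.

* Align $1^g$ with the second half. Both runs score $0$.
* Align $1^g$ with the prefix $1^{12R+1}0^{12R-1}$ of the zone. The rest of $v$ has $\Lambda+12R+1=M+2$ zeros. The two runs score $2+\min(0,e'-2)$, which is positive if $e'>0$.

Hence $e\ge0\ge e'$. The mirror argument with $\tilde X$ gives $e'\ge0\ge e$, so $e=e'=0$.

*The inner runs of zeros.* We now have $w=u_x$, with $\|x\|_1\le R$ by Lemma 2. If $x\in D_j$, aligning $K_x$ with $Y_j$ gives the score $p+1$, by (5), (6) and (P3). ∎

It remains to exclude every other way of scoring $p+1$.

**Lemma 6.** *Let $Z$ be a zone and $f$ a factor of a word of $0^*Z0^*$. Then $\sigma(1^g,f)$ is at most the value of $Z$. If $Z=Z_h$, equality requires $f=Z$. If $Z=U$, a positive score requires that $f$ meet the first half and not the second.*

*Proof.* We use (2). Suppose that $f$ meets at most one half. Then $2|f|_1-g$ is at most $-8R<h$ for $Z_h$, at most $2R$ for $V$, and at most $2$ for $U$. For $U$, it is at most $0$ unless $f$ meets the first half.

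Suppose that $f$ meets both halves. Then it contains all the middle zeros. For $Z_h$ we get $|f|_1-|f|_0\le h$, with equality only if $f=Z_h$. For $V$ and $U$, the term $g-|f|_0$ is at most $2R$ and $0$ respectively. ∎

**Lemma 7.** *If $\|x\|_1\le R$ and $\sigma(u_x,v)\ge p+1$, then $x\in\bigcup_jD_j$.*

*Proof.* Take a factorisation $v=c_0f_1c_1\cdots f_pc_p$ of total score at least $p+1$, where the $f_i$ face the runs of ones and the $c_i$ face the runs of zeros. By (1), no $c_i$ contributes a positive score. Put $f=f_1c_1\cdots f_p$.

*Step 1: $f$ meets a single block.* The scores $\sigma(K_x,f)$, $\sigma(K_x0^M,fc_p)$ and $\sigma(0^MK_x,c_0f)$ are positive. By (3) and (P1), $|f|_0<Q$, and neither $fc_p$ nor $c_0f$ contains all the zeros of $v$. So $f$ avoids both copies of $T$, and its nonzero letters lie all in $F$ or all in one block.

Any two ones of $F$ are separated by a zero. In the first case, (3) therefore bounds the score of each $f_i$ by $1$ and the total by $p$, which is impossible. Hence $f$ is a factor of a word of $0^*A0^*$ for some block $A$.

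*Step 2: the runs face their own zones.* Say that $i$ *occupies* a zone if $f_i$ contains a $1$ and all its ones lie in that zone. Call $i$ *proper* if it occupies a zone that no smaller index occupies. Let $\tau_i$ be the sum of the scores on $c_{i-1}$ and $f_i$. For proper $i$, Lemma 6 bounds $\tau_i$ by the value of the zone. For improper $i$, we claim that $\tau_i\le-6R$. There are three cases.

* $f_i$ contains no $1$ of a zone. Its ones lie in a single connector, so $|f_i|_0\ge3|f_i|_1-3$. The mean of the first two terms of (2) is at most $(3-g)/2\le-6R$.
* $f_i$ contains a $1$ of some zone and a $1$ outside that zone. Then it contains $0^{2g}$ and scores at most $-g$.
* $i$ occupies the same zone as a smaller index. Then $c_{i-1}$ lies inside this zone, and (1) gives $\tau_i\le3R+49R-(G-R)\le-6R$.

If $k\ge1$ indices are improper, exactly $k$ zones are unoccupied, and each has value at least $-2R$. The total is then at most $(p+4)+2Rk-6Rk\le p$. So all indices are proper, and each $i$ occupies the $i$-th zone.

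*Step 3: the block is some $Y_j$ with $j\le m$.* It is not $Y_{m+1}$ or $Y_{m+2}$, whose value is $p$. Suppose that $A=X$. The factors $f_2,\dots,f_{p-1}$ contribute at most $p$. We show that neither of the pairs $(c_0,f_1)$ and $(f_p,c_p)$ contributes a positive amount.

If $f_1$ has a positive score, its ones lie in the first half of the first zone. By (P2), this half ends at position $M+12R-1$, so $|c_0|+|f_1|_1\le M+12R-1$. The first pair then scores at most

$$(|c_0|-M)+(2|f_1|_1-g)\le|f_1|_1-12R-1\le0.$$

If $f_p$ has a positive score, its ones lie in the first half of the last zone, so $|f_pc_p|_0\ge\Lambda+24R=M+12R+1$. The last pair then scores at most

$$(|f_p|_1-|f_p|_0)+(M-|c_p|_0)\le0.$$

This excludes $X$, and the mirror argument excludes $\tilde X$.

So $A=Y_j$ with $j\le m$, and its value is $p+1$. To reach this total, every $f_i$ must attain the value of its zone and every $c_i$ must score $0$. By Lemma 6, the $f_i$ are exactly the zones. Then $c_1,\dots,c_n$ are exactly the connectors, and (6) gives $x\in D_j$. ∎

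*Proof (of Theorem 1).* Clearly $d(u_x,u_{x'})\le\|x-x'\|_1\le2R$, and Lemma 2 gives $\|x-x'\|_1\le d(u_x,u_{x'})$. The description of $B_R(u_0)\setminus B_s(v)$ follows from (4) and Lemmas 4, 5 and 7. We have $H=O(mnR)$, and all the words are given explicitly and have length $O(P)=O(mnR\log2R)$. Lastly, $s\ge P-p\ge R$. ∎

## 5 The cost of denoising

We begin with the case that is easy. At a very large radius, a farthest word can be reached by inserting a single letter many times at a single place.

**Theorem 2.** *Let $u$ and all words of a nonempty set $S$ have length at most $N$, where $N\ge1$. If $r\ge q(N+1)^2$, then*

$$\max_{w\in B_r(u)}d(w,S)=r-N+\max_{u=u'u'',\ a\in\Sigma}d(u'a^Nu'',S).$$

*Proof.* Write the right-hand side as $r+\gamma$, so that $\gamma\ge-N$. For $k\ge N$ and $|z|\le N$, we have $d(a^k,z)=k-|z|_a$. Cutting alignments in three shows that $d(u'a^ku'',S)-k$ is the same for all $k\ge N$. Taking $k=r$, the left-hand side is at least $r+\gamma$.

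Conversely, let $w$ be aligned with $u$ by $k\le r$ operations. If $N$ of them insert the same letter in the same gap of $u$, performing only those shows that $d(w,S)\le(k-N)+(N+\gamma)\le r+\gamma$. Otherwise $k\le N+q(N+1)(N-1)$, and
$$d(w,S)\le\max(|w|,N)\le N+k\le r-N\le r+\gamma.\qquad∎$$

Consequently, the test $u\in I_r(E_s(S))$ is in coNP for finite $S$, even with radii written in binary. For large $r$ it is polynomial by Theorem 2, and for smaller $r$ a counterexample has polynomial length.

**Definition 4 (Ball inclusion).** *Given words $u,v$ and radii $r,s$, the ball inclusion problem asks whether $B_r(u)\subseteq B_s(v)$. We put $N=\max(|u|,|v|)$. The depth of $u$ in $B_s(v)$ is the least $r$ for which the inclusion fails.*

When $s\ge r$, inclusion means that $u\in I_r(E_r(B_{s-r}(v)))$. In other words, $u$ survives when the ball $B_{s-r}(v)$ is noised and then denoised.

The Strong Exponential Time Hypothesis (SETH) [12] implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $\nu$ variables cannot be decided in time $2^{(1-\varepsilon)\nu}$ times a polynomial in the size of the formula.

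**Theorem 3.** *Over every fixed alphabet with at least two letters, and for every $\varepsilon\in(0,\frac12)$:*

1. *Ball inclusion is coNP-complete.*
2. *It is NP-hard to distinguish depth at most $N^\varepsilon$ from depth greater than $N^{1-\varepsilon}$.*
3. *Non-inclusion is W[2]-hard for the parameter $r$. Under SETH, there is no fixed $r\ge2$ for which it can be decided in time $O(N^{r-\varepsilon})$.*
4. *For every fixed $r\ge20$, it can be decided in time $O(N^{r+\varepsilon})$.*

*Proof.* (1, 2) Take a CNF formula with $n$ variables and $m$ clauses, none tautological, and let $R=(mn)^{\lceil2/\varepsilon\rceil}$. Read a point $x$ as the assignment in which variable $i$ is true if and only if $x_i\ge1$. The points of $[-R,R]^n$ that falsify a given clause form a box. Apply Theorem 1 to these boxes.

If the formula is satisfiable, $u_0$ has depth at most $n\le R$. Otherwise $B_R(u_0)\subseteq B_s(v)$. This proves (1). Since $R\le N=O(R^{1+\varepsilon/2}\log2R)$, we have $n\le N^\varepsilon$ and $N^{1-\varepsilon}\le R$ for all large formulas, which proves (2).

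(3) The Hitting Set problem asks for at most $r$ elements meeting each of $S_1,\dots,S_m\subseteq\{1,\dots,n\}$, and is W[2]-hard [13]. Take $R=r$ and
$$D_j=\{x\in[-r,r]^n: x_i=0\text{ for all }i\in S_j\}.$$
A point avoids every box exactly when its support meets every $S_j$. So Theorem 1 reduces Hitting Set to non-inclusion with the same $r$, and $N=O(mnr\log2r)$.

Now apply the splitting argument of [14]. Divide the $\nu$ variables of a formula into $r$ nearly equal groups. The elements are the assignments to single groups, so $n\le r2^{\lceil\nu/r\rceil}$. Each group gives the set of its assignments, and each clause gives the set of partial assignments that satisfy it. A hitting set of size at most $r$ is exactly a satisfying assignment. Time $O(N^{r-\varepsilon})$ would thus decide satisfiability in time $2^{(1-\varepsilon/r)\nu}$ times a polynomial.

(4) See the appendix. ∎

Finally, we consider over-noising. Given a finite sample $S$ of a $k$-noisy text, the method of [1] adds $j$ levels of noise and accepts $u$ if $u\in I_{k+j}(E_j(S))$. The conclusion of [1] calls for ways of simulating this test without generating the added words.

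**Theorem 4.** *Given $u$, $j$, $k$ and an explicitly listed sample $S$, the over-noising test is coNP-complete, already for $k=1$. It is polynomial when $k+j\ge q(N+1)^2$, where $N$ bounds the lengths of the given words.*

*Proof.* By Theorem 2, only hardness remains. Take a graph on $\{1,\dots,n\}$ and $j\ge1$. Let $u=1^{2n}$. For a multiset $A$ of vertices, obtain $u[A]$ by inserting, for each $i\in A$, a zero after the $2i$-th one. Let $S$ consist of

* all words of $B_1(u)$ except the words $u[i]$;
* the words $u[i,i']$ such that $i=i'$ or $ii'$ is an edge.

We show that $B_{j+1}(u)\not\subseteq E_j(S)$ if and only if the graph has an independent set of size $j+1$.

Suppose that $w\in B_{j+1}(u)$ and $d(w,S)>j$. Since $u\in S$, an optimal alignment of $u$ with $w$ has $j+1$ operations. Performing any one or two of them gives a word within $j$ of $w$, hence outside $S$. So each operation inserts a zero at a vertex, and these vertices are distinct and pairwise nonadjacent.

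Conversely, let $A$ be independent of size $j+1$ and let $w=u[A]$. Suppose that $y\in S$ and $d(y,w)\le j$. Then $|y|>|u|$. If $|y|=|u|+1$, then $y$ is a subsequence of $w$ containing $u$, so it is some $u[i]$, which is not in $S$.

Hence $y=u[i,i']$, and the alignment of $y$ with $w$ consists of $j-1$ insertions and at most one substitution. Both words are binary and have $2n$ ones, so a substitution can only turn a $1$ into a $0$. Both zeros of $y$ are therefore matched, and the number of ones preceding each of them changes by at most one. This number is even in both words, so it does not change. Then $i$ and $i'$ are distinct elements of $A$, a contradiction. ∎

## 6 Conclusion

The failure of closure noticed in [1] is a small case of a general phenomenon. Seen from inside another ball, the complement of a ball can encode the solutions of any CNF formula. Denoising is accordingly hard for a single ball. Unless P = NP, over-noising has no polynomial simulation in general, although it has one at very high levels.

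Some questions remain. Theorem 3 gives hardness for radii up to $N^{1-\varepsilon}$, while Theorem 2 starts at order $N^2$, and we do not know where the transition lies. The exact exponent for $2\le r<20$ is also open. Lastly, longer alternations of $E_k$ and $I_k$ applied to a single word might reach higher levels of the polynomial hierarchy.

## Appendix

*Proof (of Lemma 3).* Cut $y$ into pieces of one letter, with one exception: if $y$ has a mixed burst, keep one factor $1a$ or $a1$, with $a\ge2$, as a single piece. Every nonzero piece is a subsequence of $W$. Let $e$ be the number of adjacent pairs of nonzero pieces. Then $\mathrm{wt}(y)-e=\mu(y)$.

Put $k=|y|_0+e-P$, so that $0\le k\le|y|-P$. The number of zeros of $y$ that lie between two zeros is at least
$$|y|-2-3\,\mathrm{wt}(y)\ge2(|y|-P).$$
We can therefore mark $k$ of them, at positions of the same parity.

Going from left to right, match each unmarked zero with a zero of $F$, and skip one zero of $F$ between any two adjacent nonzero pieces. This uses exactly $|y|_0-k+e=P$ zeros. Each copy of $W$ now faces at most one remaining piece. A nonzero piece is matched inside that copy, and a marked zero is aligned with any of its letters at no loss. The score is $\mathrm{wt}(y)-e$. ∎

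*Proof (of Theorem 3, item 4).* We adapt the method used for dominating sets in [15]. By [16], a $b\times O(b^{0.3})$ matrix can be multiplied by an $O(b^{0.3})\times b$ matrix in $O(b^{2+\eta})$ operations, for every $\eta>0$.

A *script* is the left-to-right list of the operations of an alignment of $u$, with their positions in $u$. Let $a=\lfloor r/2\rfloor\ge10$. For a script $\pi$, let $i(\pi)$ be the length of the shortest prefix of $u$ on which it acts. Consider scripts $\pi$ and $\pi'$ with at most $a$ and $r-a$ operations respectively. Call them *compatible* if $\pi'$ acts on the suffix that follows the first $i(\pi)$ letters, where insertions at the cut may belong to either script. The words produced by compatible pairs are exactly those of $B_r(u)$.

Define two $0/1$ matrices whose common index ranges over the triples $(i,j,e)$ with $0\le i\le|u|$, $0\le j\le|v|$ and $0\le e\le N+r$.

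* The first has a $1$ in row $\pi$ if $i=i(\pi)$ and the edited prefix is at distance $e$ from $v_1\cdots v_j$.
* The second has a $1$ in column $\pi'$ if $\pi'$ acts on the suffix after the first $i$ letters and the edited suffix is within $s-e$ of $v_{j+1}\cdots v_{|v|}$.

For a compatible pair, the entry of the product is nonzero exactly when the resulting word lies in $B_s(v)$. Both matrices can be built in time $O(N^{r-a+5})$. The dimensions are $O(N^a)$, $O(N^3)$ and $O(N^{r-a})$, and $3\le0.3a$. After splitting the columns into $O(N^{r-2a})$ groups of size $N^a$, the product takes time $O(N^{r+\varepsilon})$. It remains to inspect the $O(N^r)$ compatible entries. ∎
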